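\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\newcommand{\bx}{\boldsymbol{x}}  \newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}  \newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}  \newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bo}{\boldsymbol{o}}  \newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}  \newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Kx}{\boldsymbol{K}_x}\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bN}{\boldsymbol{N}}  \newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bP}{\boldsymbol{P}}  \newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bE}{\boldsymbol{E}}  \newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bS}{\boldsymbol{S}}  \newcommand{\zero}{\boldsymbol{0}}
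\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Outer Bound for Vector Gaussian Multiple
Descriptions with Individual and Central Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Kleijn and {\O}stergaard gave a lower bound on every weighted sum rate
for $L$ descriptions of a memoryless vector Gaussian source under individual
and central covariance constraints. Their proof rests on a matrix
generalization of Costa's entropy power inequality. We give a short proof of the
full bound that does not use that inequality. The idea is to condition on
independent noisy observations of the source and to follow the entropy of the
source as these observations are exchanged for descriptions. Apart from basic
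properties of entropy, only Gibbs' inequality and the I-MMSE identity are
needed. By a separate argument, we show that the bound is tight in every
dimension whenever the distortion matrices and the source covariance satisfy
$\zero\prec\bD_0\prec\bD_l\prec\Kx$ for $l=1,\ldots,L$.
\end{abstract}

\begin{IEEEkeywords}
Multiple description coding, outer bound, Gibbs' inequality, minimum
mean-squared error.
\end{IEEEkeywords}

\section{Introduction}

A multiple description encoder represents a source by several messages, so that
a receiver can still form a useful reconstruction when some of them are lost.
The basic question is which message rates are compatible with prescribed
distortions. El Gamal and Cover \cite{EGC} gave an achievable region for two
descriptions, and Ozarow \cite{Ozarow} proved it optimal for a scalar Gaussian
source by introducing a noisy copy of the source into the converse. The
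achievable region was extended to $L$ descriptions in \cite{VKG}.

This paper concerns the case in which a receiver gets either one description or
all of them. For vector Gaussian sources, Wang and Viswanath \cite{WV} found the
minimum sum rate, and the whole region when $L=2$. Chen \cite{Chen} found the
whole region for scalar sources. Later work treated related extremal problems
for Gauss--Markov sources \cite{SCWL} and the vector sum rate under
tree-structured constraints \cite{XCW}. For vector sources and arbitrary
weights, Zhang, Kleijn and {\O}stergaard \cite[Theorem 2.2]{ZKO} proved an outer
bound. They showed that it is tight for scalar sources, and for vector sources
when a certain system of matrix equations has an admissible solution. They
conjectured that it stays tight when some constraints are loose.

The hard step in \cite{ZKO} is an inequality among the conditional entropies of
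the source and of two noisy copies. It is obtained by diagonalizing the two
noise covariances simultaneously, applying the generalized Costa entropy power
inequality (EPI) of Liu, Liu, Poor and Shamai \cite{LLPS}, and solving a scalar
optimization problem. That EPI needs a commutativity hypothesis \cite{CHW},
which the diagonalization in \cite{ZKO} supplies. It is proved in \cite{LLPS}
by a perturbation argument, and it also follows from Courtade's strengthened EPI
\cite{Courtade,CHW}, whose proof uses a doubling argument and weak convergence.
A related extremal inequality of \cite{LLPS} is reproved by a monotone path
argument in \cite{XC}.

Our main contribution is a proof of the outer bound that needs no inequality of
Costa type, no diagonalization and no optimization. We keep Ozarow's device,
with one noise level for each distinct weight as in \cite{ZKO}. However, we
realize the noise levels by accumulating independent observations, and we work
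with the entropy of the source \emph{given} these observations. Passing from one
weight to the next then amounts to dropping a single observation. The inequality
that controls this step, Lemma~\ref{lem:step}, is not new in itself: it is the
conditional form of the classical Shannon--Stam EPI \cite{Stam} with one
Gaussian summand, written linearly as in \cite{Lieb}. We prove it by one
differentiation, so no EPI is assumed. The use of the I-MMSE identity to prove
EPIs is due to Guo, Shamai and Verd\'u \cite{GSV06}, and conditioning an EPI on
a correlated Gaussian variable is familiar from the CEO problem \cite{Oohama}.

The form in which the proof delivers the bound also makes it easy to construct a
matching test channel. As a supplement, we prove tightness for vector sources
under the standing assumption $\zero\prec\bD_0\prec\bD_l\prec\Kx$ of \cite{WV}.
To our knowledge this has not been shown before for general weights. The proof
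of the outer bound does not depend on this supplement.

Vectors and matrices are set in boldface. We write $|\cdot|$ for the
determinant, $\prec$ and $\preceq$ for the positive definite and semidefinite
orders on symmetric matrices, and $\Cov[\bx|\bv]$ for the covariance matrix of
$\bx-\E[\bx|\bv]$. The inverse of a covariance matrix is called a precision.
Logarithms are natural.

\section{Problem Formulation and Main Results}

We first fix the setting and recall the known achievable region. We then state
the outer bound and its tightness.

\subsection{Problem Formulation}

The source letters $\bx[1],\bx[2],\ldots$ are i.i.d.\ $\mathcal{N}(\zero,\Kx)$
vectors in $\mathbb{R}^N$, with $\Kx\succ\zero$. Let $L\geq2$, and let
$\bD_0,\ldots,\bD_L$ be positive definite. A code of length $n$ and rates
$(R_1,\ldots,R_L)$ consists of functions $C_1,\ldots,C_L$ of
$\bx^n=(\bx[1],\ldots,\bx[n])$, where $C_l$ takes at most $e^{nR_l}$ values. The
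rates are achievable if, for all large $n$, some such code satisfies
\begin{equation}
\frac1n\sum_{m=1}^n\Cov\big[\bx[m]\,\big|\,C_l\big]\preceq\bD_l
\quad(1\leq l\leq L),\qquad
\frac1n\sum_{m=1}^n\Cov\big[\bx[m]\,\big|\,C_1,\ldots,C_L\big]\preceq\bD_0 .
\label{eq:dist}
\end{equation}
The rate region $\mathcal{R}$ is the closed convex hull of the achievable rate
vectors. It lies in the nonnegative orthant and is stable under increasing any
rate. It is therefore determined by the minima of $\sum_l\beta_lR_l$ for
positive weights, which we label so that $\beta_1\geq\cdots\geq\beta_L>0$.

We group the weights as in \cite{ZKO}. Put $\alpha_0=\beta_1-\beta_2$, and let
$\alpha_1>\cdots>\alpha_J$ be the distinct entries of the list
$(\beta_2,\beta_2,\beta_3,\ldots,\beta_L)$. The value $\alpha_j$ occupies a
block of positions $G_j=\{M_{j-1}+1,\ldots,M_j\}$, where $M_0=0$ and $M_J=L$.
Then
\begin{equation}
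\sum_{l=1}^L\beta_lR_l=\alpha_0R_1+\sum_{j=1}^J\alpha_j\sum_{l\in G_j}R_l .
\label{eq:group}
\end{equation}

\subsection{Gaussian Description Scheme}

The following coding theorem is used only in the proof of tightness.

\begin{lemma}[\cite{VKG,WV}]
\label{lem:inner}
Let $\bx\sim\mathcal{N}(\zero,\Kx)$ and $\bu_l=\bx+\bw_l$, where
$(\bw_1,\ldots,\bw_L)$ is zero-mean Gaussian with nonsingular covariance and is
independent of $\bx$. Suppose that $\Cov[\bx|\bu_l]\preceq\bD_l$ for all $l$ and
that $\Cov[\bx|\bu_1,\ldots,\bu_L]\preceq\bD_0$. Then $\mathcal{R}$ contains
every rate vector with
\begin{equation}
\sum_{l\in S}R_l\geq\sum_{l\in S}h(\bu_l)-h(\bu_l,\,l\in S\,|\,\bx)
\qquad\text{for all }S\subseteq\{1,\ldots,L\}.
\label{eq:inner}
\end{equation}
\end{lemma}

\subsection{Outer Bound to the Rate Region}

Let $\Omega$ be the set of tuples $(\bN_1,\ldots,\bN_J)$ of $N\times N$ matrices
with $\zero\prec\bN_1\prec\cdots\prec\bN_J$. To such a tuple we attach the
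positive definite matrices
\begin{equation}
\bT_0=\frac{\Kx^{-1}+\bN_1^{-1}}{\alpha_1},\qquad
\bT_j=\frac{\bN_j^{-1}-\bN_{j+1}^{-1}}{\alpha_j-\alpha_{j+1}}\quad(1\leq j<J),
\qquad
\bT_J=\frac{\bD_0^{-1}+\bN_J^{-1}}{\alpha_J},
\label{eq:T}
\end{equation}
and the number
\begin{equation}
\Phi=\frac{\alpha_0}{2}\log\frac{|\Kx|}{|\bD_1|}
+\sum_{j=1}^J\frac{\alpha_j}{2}\Bigg(\log\frac{|\bT_j|}{|\bT_{j-1}|}
+\sum_{l\in G_j}\log\frac{|\Kx+\bN_j|}{|\bD_l+\bN_j|}\Bigg).
\label{eq:Phi}
\end{equation}

\begin{theorem}
\label{thm:outer}
Let $\Kx,\bD_0,\ldots,\bD_L$ be positive definite and let
$\beta_1\geq\cdots\geq\beta_L>0$. Every $(R_1,\ldots,R_L)\in\mathcal{R}$
satisfies
\[
\sum_{l=1}^L\beta_lR_l\;\geq\;\sup_{\Omega}\Phi .
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in Section~\ref{sec:outer}.
\end{IEEEproof}

This contains \cite[Theorem 2.2]{ZKO}, both for $J>1$ and for $J=1$. Indeed,
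\[
|\bT_0|=\frac{|\Kx+\bN_1|}{\alpha_1^N|\Kx||\bN_1|},\qquad
|\bT_j|=\frac{|\bN_{j+1}-\bN_j|}{(\alpha_j-\alpha_{j+1})^N|\bN_j||\bN_{j+1}|},
\qquad
|\bT_J|=\frac{|\bD_0+\bN_J|}{\alpha_J^N|\bD_0||\bN_J|},
\]
where $1\leq j<J$. With these substitutions, the coefficient of each
$\alpha_j/2$ in (\ref{eq:Phi}) is exactly the one in \cite{ZKO}. The supremum
there is taken over
\[
B=\{(\bN_1,\ldots,\bN_J):\ \zero\prec\alpha_1\bN_1\prec\cdots\prec\alpha_J\bN_J\},
\]
and $B\subseteq\Omega$ because $\alpha_1>\cdots>\alpha_J>0$.

\subsection{Optimal Weighted Sum Rate}

\begin{theorem}
\label{thm:tight}
Suppose that $\zero\prec\bD_0\prec\bD_l\prec\Kx$ for $l=1,\ldots,L$. Then, for
all $\beta_1\geq\cdots\geq\beta_L>0$,
\[
\min_{\mathcal{R}}\sum_{l=1}^L\beta_lR_l=\sup_{\Omega}\Phi=\sup_B\Phi .
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in Section~\ref{sec:tight}.
\end{IEEEproof}

Under this assumption the outer bound thus describes the whole rate region. The
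case $N=1$ is \cite[Theorem 2.7]{ZKO}. For general $N$, we obtain the conclusion
of \cite[Theorem 2.3]{ZKO} without its hypothesis that a special test channel
exists.

\section{Proof of Theorem \ref{thm:outer}}
\label{sec:outer}

In this section $\bx$, $\by$, $\bz$ and so on denote blocks of $n$ letters, and
$N\times N$ matrices act on a block letter by letter. We normalize entropies by
\[
\eta(\bxi|\bv)=\frac2n\,h(\bxi|\bv)-N\log(2\pi e),
\]
so that $\eta=\log|\bSig|$ for an i.i.d.\ $\mathcal{N}(\zero,\bSig)$ block. The
\emph{error matrix} of an estimate $\hat{\bxi}$ of $\bxi$ is
$\frac1n\sum_m\E\big[(\bxi[m]-\hat{\bxi}[m])(\bxi[m]-\hat{\bxi}[m])^t\big]$.

We use two standard facts. The first is Gibbs' inequality,
$h(\bxi|\bv)\leq-\E\log f(\bxi|\bv)$ for any conditional density $f$. Suppose
that an estimate $\hat{\bxi}(\bv)$ has error matrix $\bGam$. Taking $f$ Gaussian,
with mean $\hat{\bxi}(\bv)$ and independent letters of covariance
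$\bSig\succ\zero$, gives
\begin{equation}
\eta(\bxi|\bv)\leq\log|\bSig|+\tr(\bSig^{-1}\bGam)-N .
\label{eq:gibbs}
\end{equation}
In particular, $\eta(\bxi|\bv)\leq\log|\bSig|$ whenever $\bGam\preceq\bSig$.

The second is the I-MMSE identity \cite[Theorem 2]{GSV05}, a form of de Bruijn's
identity. If $\E\|\bxi\|^2<\infty$ and $\bg$ is an independent standard Gaussian
vector, then
\begin{equation}
I(\bxi;\sqrt t\,\bxi+\bg)
=\frac12\int_0^t\E\big\|\bxi-\E[\bxi\,|\,\sqrt r\,\bxi+\bg]\big\|^2\,dr .
\label{eq:immse}
\end{equation}
Together they control the effect of one additional observation of the source.

\begin{lemma}
\label{lem:step}
Let $a>b>0$ and $\bT\succ\zero$, and let $\bv$ be any random variable with
$h(\bx|\bv)$ finite. Let $\by=\bx+\bz$, where $\bz$ is independent of
$(\bx,\bv)$ and has i.i.d.\ zero-mean Gaussian letters of precision $(a-b)\bT$.
Then
\[
a\big(\eta(\bx|\bv,\by)+\log|a\bT|\big)\leq b\big(\eta(\bx|\bv)+\log|b\bT|\big).
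\]
\end{lemma}
\begin{IEEEproof}
For $b\leq s\leq a$ let $\by_s=\sqrt{s-b}\,\bT^{1/2}\bx+\bg$, with $\bg$ standard
Gaussian and independent of $(\bx,\bv)$. Put
\[
\psi(s)=s\big(\eta(\bx|\bv,\by_s)+\log|s\bT|\big).
\]
Since $\by_b$ is pure noise and $\by_a$ is equivalent to $\by$, the claim is
$\psi(a)\leq\psi(b)$. Let $\bGam_s$ be the error matrix of $\E[\bx|\bv,\by_s]$.
Applying (\ref{eq:immse}) to the conditional law of $\bT^{1/2}\bx$ given $\bv$
and averaging over $\bv$, we get
$\eta(\bx|\bv,\by_s)=\eta(\bx|\bv)-\int_b^s\tr(\bT\bGam_r)\,dr$. Hence $\psi$ is
absolutely continuous and, almost everywhere,
\[
\psi'(s)=\eta(\bx|\bv,\by_s)+\log|s\bT|-\tr(s\bT\bGam_s)+N .
\]
This is at most zero by (\ref{eq:gibbs}) with $\bSig=(s\bT)^{-1}$.
\end{IEEEproof}

We turn to the theorem. The inequality is linear in the rates, so it is enough
to prove $\sum_l\beta_lR_l\geq\Phi$ for a fixed code satisfying (\ref{eq:dist})
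and a fixed point of $\Omega$. Put $\bDel_j=\bN_j^{-1}-\bN_{j+1}^{-1}$ for $j<J$
and $\bDel_J=\bN_J^{-1}$. Let $\by_j=\bx+\bz_j$, where
$\bx,\bz_1,\ldots,\bz_J$ are independent and $\bz_j$ has i.i.d.\ zero-mean
Gaussian letters of precision $\bDel_j$. Define
\[
\bo_j=(\by_j,\ldots,\by_J),\qquad \bv_j=(C_1,\ldots,C_{M_j}),
\]
with $\bv_0$ constant, and
\[
p_j=\eta(\bx|\bv_{j-1},\bo_j)+\log|\alpha_j\bT_{j-1}|,\qquad
q_j=\eta(\bx|\bv_j,\bo_j)+\log|\alpha_j\bT_j| .
\]
These numbers are finite, because
$I(\bx;\bv_J,\bo_1)\leq I(\bx;\bo_1)+H(\bv_J)<\infty$.

\textbf{Step 1 (one description).}
Since $\sum_{i\geq j}\bDel_i=\bN_j^{-1}$, the weighted mean
$\bar{\by}_j=\bN_j\sum_{i\geq j}\bDel_i\by_i$ equals $\bx$ plus independent
Gaussian noise of covariance $\bN_j$. As an estimate of $\bar{\by}_j$, the block
$\E[\bx|C_l]$ has error matrix at most $\bD_l+\bN_j$. So (\ref{eq:gibbs}) gives
\begin{equation}
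\frac2nI(C_l;\bo_j)\geq\frac2nI(C_l;\bar{\by}_j)
\geq\log\frac{|\Kx+\bN_j|}{|\bD_l+\bN_j|},
\qquad\text{and likewise}\qquad
2R_1\geq\frac2nI(C_1;\bx)\geq\log\frac{|\Kx|}{|\bD_1|}.
\label{eq:one}
\end{equation}

\textbf{Step 2 (one group).}
We have $nR_l\geq H(C_l)=I(C_l;\bo_j)+H(C_l|\bo_j)$. Moreover,
\[
\frac2n\sum_{l\in G_j}H(C_l|\bo_j)
\geq\frac2nH(\bv_j|\bv_{j-1},\bo_j)
\geq\frac2nI(\bx;\bv_j|\bv_{j-1},\bo_j)
=\log\frac{|\bT_j|}{|\bT_{j-1}|}+p_j-q_j .
\]
Inserting this and (\ref{eq:one}) into (\ref{eq:group}), we obtain
\begin{equation}
\sum_{l=1}^L\beta_lR_l\geq\Phi+\frac12\sum_{j=1}^J\alpha_j(p_j-q_j).
\label{eq:rest}
\end{equation}

\textbf{Step 3 (telescoping).}
The last sum is nonnegative, because
\[
p_1=0,\qquad \alpha_jq_j\leq\alpha_{j+1}p_{j+1}\quad(1\leq j<J),\qquad q_J\leq0 .
\]
The first relation holds because, given $\bo_1$, the source letters are
independent and Gaussian with precision $\Kx^{-1}+\sum_i\bDel_i=\alpha_1\bT_0$.
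The second is Lemma~\ref{lem:step} with $a=\alpha_j$, $b=\alpha_{j+1}$,
$\bT=\bT_j$, $\bv=(\bv_j,\bo_{j+1})$ and $\by=\by_j$. For the third, let
$\hat{\bx}=\E[\bx|\bv_J]$ and
$\bP=(\alpha_J\bT_J)^{-1}=(\bD_0^{-1}+\bN_J^{-1})^{-1}$. The estimate
$\hat{\bx}+\bP\bN_J^{-1}(\by_J-\hat{\bx})$ of $\bx$ has error
\[
\bP\bD_0^{-1}(\bx-\hat{\bx})-\bP\bN_J^{-1}\bz_J .
\]
The two terms are independent, so by (\ref{eq:dist}) the error matrix is at most
$\bP(\bD_0^{-1}+\bN_J^{-1})\bP=\bP$. Now (\ref{eq:gibbs}) gives $q_J\leq0$. By
(\ref{eq:rest}), Theorem~\ref{thm:outer} follows.\hfill$\blacksquare$

\begin{remark}
Since $\bar{\by}_j$ is a sufficient statistic,
$\eta(\bx|\bv_i,\bo_j)=\eta(\bx|\bv_i)+\log|\bN_j|-\eta(\bar{\by}_j|\bv_i)$.
Expanded in this way, the relation $\alpha_jq_j\leq\alpha_{j+1}p_{j+1}$ becomes
the three-entropy inequality for which \cite{ZKO} invokes the generalized Costa
EPI. Before the expansion it compares only two entropies, and the coarser
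observation is simply part of the conditioning. This is why
Lemma~\ref{lem:step} suffices.
\end{remark}

\section{Proof of Theorem \ref{thm:tight}}
\label{sec:tight}

From now on random vectors are single letters, and
$\bx\sim\mathcal{N}(\zero,\Kx)$. We build a test channel with the layered
conditional independence identified in \cite{ZKO}. As in the sum-rate proofs of
\cite{WV,XCW}, its parameters come from the optimality conditions of a
maximization problem. The supremum of $\Phi$ need not be attained, so we fix
$0<\epsilon<1$ and maximize
\[
\Phi_\epsilon=\Phi-\frac{\epsilon\alpha_J}{2}\big(\log|\bT_J|+\log|\bD_L+\bN_J|\big).
\]
We need two lemmas. The second adds one description to a test channel.

\begin{lemma}
\label{lem:max}
The function $\Phi_\epsilon$ attains its maximum on the open set $\Omega$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:max}.
\end{IEEEproof}

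\begin{lemma}
\label{lem:add}
Let $(\bx,\bv)$ be zero-mean and jointly Gaussian, with
$\Cov[\bx|\bv]\succ\zero$. Let $\by=\bx+\bz$, where
$\bz\sim\mathcal{N}(\zero,\bN)$ is independent of $(\bx,\bv)$ and
$\bN\succ\zero$. Suppose that $\zero\prec\bE\prec\Cov[\bx|\bv,\by]$. Then there
are a matrix $\boldsymbol{F}$ and a zero-mean Gaussian vector $\bg$, independent
of $(\bx,\bv,\bz)$ and with nonsingular covariance, such that
$\bu=\bx-\boldsymbol{F}\,\E[\bx|\bv]+\bg$ satisfies
\[
I(\bu;\bv|\by)=0,\qquad
\Cov[\bx|\bu,\by]=\Cov[\bx|\by]-\bE,\qquad
\Cov[\bx|\bu,\bv,\by]=\Cov[\bx|\bv,\by]-\bE .
\]
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:add}.
\end{IEEEproof}

\textbf{Step 1 (stationarity).}
Let $(\bN_1,\ldots,\bN_J)$ maximize $\Phi_\epsilon$. Put $\epsilon_L=\epsilon$
and $\epsilon_l=0$ for $l<L$. Put $\tilde{\bT}_J=\bT_J/(1-\epsilon)$ and
$\tilde{\bT}_j=\bT_j$ for $j<J$. For $l\in G_j$ define
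\begin{equation}
\bE_l=\bN_j\big[(1+\epsilon_l)(\bD_l+\bN_j)^{-1}-(\Kx+\bN_j)^{-1}\big]\bN_j ,
\label{eq:E}
\end{equation}
which is positive definite because $\bD_l\prec\Kx$. The gradients in $\bS$ of
$\log|\bA+\bS|$ and $\log|\bA+\bS^{-1}|$ are $(\bA+\bS)^{-1}$ and
$-\bS^{-1}(\bA+\bS^{-1})^{-1}\bS^{-1}$. The gradient of $2\Phi_\epsilon$ with
respect to $\bN_j^{-1}$ is therefore
$\alpha_j\sum_{l\in G_j}\bE_l+\tilde{\bT}_j^{-1}-\bT_{j-1}^{-1}$. It vanishes at
the maximizer, so
\begin{equation}
(\alpha_j\bT_{j-1})^{-1}-\sum_{l\in G_j}\bE_l=(\alpha_j\tilde{\bT}_j)^{-1}\succ\zero,
\qquad j=1,\ldots,J.
\label{eq:stat}
\end{equation}

\textbf{Step 2 (the test channel).}
Let $\bar{\by}_j=\bx+\bar{\bz}_j$, where
$\bar{\bz}_j\sim\mathcal{N}(\zero,\bN_j)$. The source, these noises and the
noises $\bg$ used below are taken to be mutually independent. Write
$\bu_{\leq l}=(\bu_1,\ldots,\bu_l)$, with $\bu_{\leq0}$ empty. For
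$l=1,\ldots,L$ in turn, with $l\in G_j$, obtain $\bu_l$ from Lemma~\ref{lem:add}
with $\bv=\bu_{\leq l-1}$, $\by=\bar{\by}_j$ and $\bE=\bE_l$.

Each $\bu_l$ is a linear function of $(\bx,\bu_{\leq l-1})$ plus fresh
nonsingular noise. Hence $(\bx,\bu_{\leq l})$ has nonsingular covariance and is
independent of the $\bar{\bz}_j$. With $\bQ_l=\Cov[\bx|\bu_{\leq l}]^{-1}$, it
follows that $\Cov[\bx|\bu_{\leq l},\bar{\by}_j]=(\bQ_l+\bN_j^{-1})^{-1}$. We
check by induction on $j$ that Lemma~\ref{lem:add} applies throughout $G_j$ and
that
\begin{equation}
\bQ_{M_{j-1}}+\bN_j^{-1}=\alpha_j\bT_{j-1},\qquad
\bQ_{M_j}+\bN_j^{-1}=\alpha_j\tilde{\bT}_j .
\label{eq:Q}
\end{equation}
The first identity holds for $j=1$, since $\bQ_0=\Kx^{-1}$. Suppose that it
holds for $j$. Then $\Cov[\bx|\bu_{\leq l},\bar{\by}_j]$ equals
$(\alpha_j\bT_{j-1})^{-1}$ at $l=M_{j-1}$ and drops by $\bE_l$ at each
$l\in G_j$. By (\ref{eq:stat}), every one of these subtractions leaves a
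positive definite matrix, which is the hypothesis of Lemma~\ref{lem:add}. The
last one leaves $(\alpha_j\tilde{\bT}_j)^{-1}$, which is the second identity. If
$j<J$, subtracting $\bN_j^{-1}-\bN_{j+1}^{-1}=(\alpha_j-\alpha_{j+1})\bT_j$ from
the second identity gives the first identity for $j+1$.

For $j<J$, (\ref{eq:T}) and (\ref{eq:Q}) also give
\[
\alpha_{j+1}\bN_j^{-1}-\alpha_j\bN_{j+1}^{-1}
=(\alpha_j-\alpha_{j+1})\bQ_{M_j}\succ\zero .
\]
Thus $\alpha_j\bN_j\prec\alpha_{j+1}\bN_{j+1}$, and the maximizer lies in $B$.

\textbf{Step 3 (distortions).}
By (\ref{eq:Q}),
$\bQ_L+\bN_J^{-1}=(\bD_0^{-1}+\bN_J^{-1})/(1-\epsilon)$. Hence
$\Cov[\bx|\bu_{\leq L}]\preceq\bD_0$. For $l\in G_j$ let
$\bD_l'=\Cov[\bx|\bu_l]$. Then
\[
\Cov[\bx|\bar{\by}_j]=\bN_j-\bN_j(\Kx+\bN_j)^{-1}\bN_j,\qquad
\Cov[\bx|\bu_l,\bar{\by}_j]=\bN_j-\bN_j(\bD_l'+\bN_j)^{-1}\bN_j .
\]
By Lemma~\ref{lem:add} these differ by $\bE_l$, and comparison with
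(\ref{eq:E}) yields
\begin{equation}
\bD_l'+\bN_j=(\bD_l+\bN_j)/(1+\epsilon_l).
\label{eq:Dl}
\end{equation}
So $\bD_l'\preceq\bD_l$ for all $l$, and $\bD_1'=\bD_1$ because $L\geq2$. Since
$\bD_l'\prec\Kx$, the regression matrix of $\bu_l$ on $\bx$ is invertible.
Multiplying $\bu_l$ by its inverse puts the channel in the form required by
Lemma~\ref{lem:inner}, and changes no distortion or mutual information.

\textbf{Step 4 (rates).}
Take $R_l=I(\bu_l;\bx,\bu_{\leq l-1})$. The chain rule and the fact that
conditioning reduces entropy give
$\sum_{l\in S}h(\bu_l|\bx,\bu_{\leq l-1})\leq h(\bu_l,\,l\in S\,|\,\bx)$. Hence
(\ref{eq:inner}) holds and $(R_1,\ldots,R_L)\in\mathcal{R}$. For $l\in G_j$, the
noise $\bar{\bz}_j$ is independent of $(\bx,\bu_{\leq l})$ and
$I(\bu_l;\bu_{\leq l-1}|\bar{\by}_j)=0$. Therefore
\[
R_l=I(\bu_l;\bx,\bu_{\leq l-1},\bar{\by}_j)
=I(\bu_l;\bar{\by}_j)+I(\bu_l;\bx|\bu_{\leq l-1},\bar{\by}_j).
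\]
Summing over $G_j$ and using (\ref{eq:Q}), we get
\[
2\sum_{l\in G_j}R_l=\sum_{l\in G_j}\log\frac{|\Kx+\bN_j|}{|\bD_l'+\bN_j|}
+\log\frac{|\tilde{\bT}_j|}{|\bT_{j-1}|}.
\]
Also $2R_1=\log(|\Kx|/|\bD_1|)$. By (\ref{eq:group}), (\ref{eq:Phi}) and
(\ref{eq:Dl}),
\[
\sum_{l=1}^L\beta_lR_l
=\Phi(\bN_1,\ldots,\bN_J)+\frac{N\alpha_J}{2}\log\frac{1+\epsilon}{1-\epsilon}
\leq\sup_B\Phi+\frac{N\alpha_J}{2}\log\frac{1+\epsilon}{1-\epsilon}.
\]
Letting $\epsilon\downarrow0$ gives
$\min_{\mathcal{R}}\sum_l\beta_lR_l\leq\sup_B\Phi\leq\sup_\Omega\Phi$. By
Theorem~\ref{thm:outer}, both inequalities are
equalities.\hfill$\blacksquare$

\section{Conclusion}

When the converse is written in terms of the entropy of the source given
independent noisy observations, the outer bound of \cite{ZKO} reduces to a
telescoping sum. Each link of that sum is Gibbs' inequality integrated along the
I-MMSE identity. The matrices $\bT_j$ that normalize the links also determine
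the posterior precisions of Gaussian test channels whose weighted sum rates
approach the bound. The bound therefore gives the whole rate region when
$\zero\prec\bD_0\prec\bD_l\prec\Kx$ for all $l$.

\appendices

\section{Proof of Lemma \ref{lem:max}}
\label{app:max}

With $\alpha_{J+1}=0$, summation by parts gives
\[
\sum_{j=1}^J\alpha_j\log\frac{|\bT_j|}{|\bT_{j-1}|}
=\sum_{j=1}^J(\alpha_j-\alpha_{j+1})\log\frac{|\bT_j|}{|\bT_0|}.
\]
Up to a constant, $\Phi_\epsilon$ is thus a combination with positive
coefficients of the functions
\[
\log\frac{|\Kx+\bN_j|}{|\bD_l+\bN_j|}\quad(l\in G_j),\qquad
\log\frac{|\bT_j|}{|\bT_0|},\qquad -\log|\bT_J|,\qquad -\log|\bD_L+\bN_J| ,
\]
where $1\leq j\leq J$. Each of them is bounded above on $\Omega$. Indeed, for
some constant $c$ we have $\Kx+\bN_j\preceq c(\bD_l+\bN_j)$ and
$\bT_j\preceq c\bT_0$, while $\bT_J\succeq\bD_0^{-1}/\alpha_J$ and
$\bD_L+\bN_J\succeq\bD_L$.

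Along a maximizing sequence, each of these functions is therefore also bounded
below. Hence $|\bD_L+\bN_J|$ and $|\bT_J|$ are bounded above, and then so is
$|\bT_0|$. The eigenvalues of $\bD_L+\bN_J$ and of $\bT_0$ are bounded away from
zero, so these two matrices are bounded. It follows that $\bN_J$ and
$\bN_1^{-1}$ are bounded, and a subsequence converges to a tuple with
$\zero\prec\bN_1\preceq\cdots\preceq\bN_J$. The ratios $|\bT_j|/|\bT_0|$ stay
away from zero, so every $\bT_j$ is nonsingular in the limit. The limit thus
lies in $\Omega$, and by continuity it maximizes $\Phi_\epsilon$.

\section{Proof of Lemma \ref{lem:add}}
\label{app:add}

Let $\bQ=\Cov[\bx|\bv]^{-1}$ and $\bP=\Cov[\bx|\bv,\by]=(\bQ+\bN^{-1})^{-1}$.
The estimation error
\[
\be=\bx-\E[\bx|\bv,\by]=\bx-\bP\bQ\,\E[\bx|\bv]-\bP\bN^{-1}\by
\]
has covariance $\bP$ and is independent of $(\bv,\by)$. Choose
$\boldsymbol{F}=\bP\bQ$, and give $\bg$ the covariance $\bP\bE^{-1}\bP-\bP$,
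which is positive definite because $\zero\prec\bE\prec\bP$. Then
\[
\bu=(\be+\bg)+\bP\bN^{-1}\by .
\]
Once $\by$ is known, observing $\bu$ is the same as observing $\be+\bg$. This
vector is independent of $(\bv,\by)$, so $I(\bu;\bv|\by)=0$. Its covariance is
$\bP\bE^{-1}\bP$, and its cross-covariance with $\bx$ is $\bP$. Adjoining it
either to $\by$ or to $(\bv,\by)$ therefore lowers the error covariance of $\bx$
by $\bP(\bP\bE^{-1}\bP)^{-1}\bP=\bE$.

\end{document}
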